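# Exact Dimensionality Reduction for Partial Line Spectral Estimation with Matrix Inequalities of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a line spectrum by convex programming from $m$ linear combinations of $n$ uniform samples normally involves a matrix inequality of order $n+1$. Ferreira Da Costa and Dai stated that a single inequality of order $m+1$ gives an equivalent program. That statement fails already for three samples. This work shows that an exact reduction is possible when several inequalities are allowed, and that their order can be smaller than $m$.

For random selection sampling with $\log n\log\log n\le m\le\exp\sqrt{\log n}$, the least order in any exact semidefinite description of the dual feasible set is $\Theta(m/\log n)$ with high probability. An explicit system of $O(mn\log^2n)$ inequalities attains it. The best bound available from earlier work is quadratic in $m$. We also give explicit exact programs for every sub-sampling matrix, and prove that order $m+1$ suffices for almost every admissible matrix when $n\ge2m+2$.

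## I. Introduction

A spectrally sparse signal is a sum of a few complex exponentials with frequencies in a continuum. If the frequencies are separated, they can be recovered from $n$ uniform samples by minimizing the total variation of the spectrum [3]. For random phases, a poly-logarithmic number of randomly selected samples per frequency is enough [4].

The saving in samples does not carry over to the usual semidefinite formulation. The dual problem bounds the modulus of a trigonometric polynomial of degree $n-1$, and the bounded real lemma [6] encodes this by a linear matrix inequality (LMI) of order $n+1$, however few samples are kept. This paper asks how small the LMIs can be if the program must remain exact for all data.

### Related work on dimensionality reduction

Ferreira Da Costa and Dai [1, Theorem II.4] proposed a program with one LMI of order $m+1$, and a primal version in [2]. Section II-B shows that the program of [1] is not exact in general. Compressed programs are also studied in [7] and, for positive amplitudes, in [8]. Those works concern certificates for sparse signals, and do not describe the whole dual feasible set.

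The least order of the LMIs needed to describe a convex set was introduced by Averkov [9], who proved the lower bound criterion used here. Averkov and Scheiderer [10] obtained explicit descriptions of optimal order for real monomial curves, using Schur polynomials. Scheiderer [11, Theorem 1.5] proved that the nonnegative elements of an $N$-dimensional space of regular functions on a curve can be described with order $\lceil N/2\rceil$. His proof is not explicit and does not bound the number of LMIs. Combined with a Schur complement, it gives the best exact bound we know of for the present problem. That bound is about $m^2/2$ for a sparse random pattern.

### Scope and organization of this paper

Section II states the results. Section III constructs small LMIs for polynomials whose modulus cannot stay close to one on an interval. Section IV proves that random patterns have this property, and Section V proves the matching lower bound. Section VI treats general sub-sampling matrices.

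## II. Dimensionality reduction with several matrix inequalities

### A. Problem setup and notations

Write $e(x)=\exp(2\pi ix)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, except that $c$ also denotes the dual variable. For a full rank $M\in\mathbb C^{m\times n}$, put
$$Q_c(x)=\sum_{j=0}^{n-1}(M^*c)_j\,e(jx),\qquad \mathcal D_M=\{c\in\mathbb C^m:\ |Q_c|\le1\text{ on }\mathbb R\}.$$
Given observations $y$, the dual of the partial line spectral estimation problem is
$$\max_{c\in\mathcal D_M}\ \Re(y^{\mathsf T}c)-\tfrac\tau2\|c\|_2^2. \tag{II.1}$$
Here $\tau=0$ in the noiseless case, and $\tau>0$ for atomic soft thresholding [1], [5].

As in [1], $M$ is *admissible* if the constant $1$ is one of the $Q_c$. If $M$ selects the samples indexed by $I\subseteq\{0,\dots,n-1\}$, then $Q_c=\sum_{\lambda\in I}c_\lambda e(\lambda x)$, and we write $\mathcal D_I$.

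**Definition II.1.** A *lift of order $r$* of a convex set expresses it as a linear image of the solution set of finitely many linear equations and Hermitian LMIs of order at most $r$. The least such $r$ for $\mathcal D_I$ is denoted by $r(I)$.

Replacing $\mathcal D_M$ by a lift preserves the value and the optimal vectors $c$ of (II.1), for all $y$ and $\tau$.

### B. Failure of the single inequality

For a Hermitian $S$ of order $m$, let
$$F_S(x)=1-\sum_{j,l}(M^*SM)_{jl}\,e((j-l)x).$$
If $S\succeq cc^*$, then $F_S\le1-|Q_c|^2$, with equality for $S=cc^*$. Therefore
$$c\in\mathcal D_M\iff\exists S:\quad\begin{bmatrix}S&c\\c^*&1\end{bmatrix}\succeq0,\quad F_S\ge0. \tag{II.2}$$
Theorem II.4 of [1] asserts that, for admissible $M$, the condition $F_S\ge0$ can be replaced by $F_S\equiv0$.

Take $I=\{0,1,3\}$. Its nonzero differences are distinct, so $F_S\equiv0$ means that $S$ is diagonal with trace one. Testing $S\succeq cc^*$ on the phase vector of $c$ gives $\|c\|_1\le1$. However, the three terms of $1+e(x)-e(3x)$ never align, so its maximal modulus is less than $3$. After normalization it gives a point of $\mathcal D_I$ with $\|c\|_1>1$. The two convex sets differ, and so do the optimal values for some $y$.

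The error is in Appendix A of [1], where a Hermitian form is taken to be positive semidefinite because it is nonnegative on a spanning set.

### C. Main results

In *random selection sampling*, each index belongs to $I$ independently with probability $m/n$, so that $m$ is the expected number of samples. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $m$.

**Theorem II.2 (Optimal order for random selection).** *Let $\log n\log\log n\le m\le n$. With high probability,*
$$c\,\frac m{\log n}\ \le\ r(I)\ \le\ C\,\frac m{\log n}\,\exp\Big(C\frac{\log^2m}{\log n}\Big),$$
*and the upper bound is achieved by an explicit lift with at most $Cmn\log^2n$ LMIs. In particular, $r(I)=\Theta(m/\log n)$ if $m\le\exp\sqrt{\log n}$.*

For general $M$, let $U$ be the real span of all the functions $F_S$, and let $N=\dim U$. Then $1\in U$ and $N\le m^2+1$. For a selection matrix, $N=|I-I|$.

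**Theorem II.3 (General sub-sampling matrices).**

1. *For every $M$, the set $\mathcal D_M$ has an explicit lift with one LMI of order $m+1$ and $O(Nn^2)$ LMIs of order at most $\lceil N/2\rceil$.*
2. *For every $I$ and $0<\epsilon\le1$, the set $\mathcal D_I$ has an explicit lift of order $O(N/\epsilon)$ with $O(n^{1+\epsilon}\log n)$ LMIs.*
3. *If $m\ge2$ and $n\ge2m+2$, then $\mathcal D_M$ has a lift of order $m+1$ for almost every admissible $M$.*

In part 3, the space of the $Q_c$ is spanned by $1$ and by $m-1$ polynomials without constant term. "Almost every" refers to Lebesgue measure on their coefficients.

The sharp range of Theorem II.2 contains the poly-logarithmic regime that motivated [1]. There the order is $o(m)$, below the $m+1$ announced in [1], and the program has $O(m^3n)$ scalar variables instead of about $n^2$. The lower bound applies to all lifts, whatever their number of LMIs.

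Theorem II.3 also covers multirate systems. For instance, $p$ samplers with a common rate and disjoint sampling instants give $N\le2pm$, so the order is linear in $m$ for fixed $p$.

## III. Case of selection sub-sampling matrices

### A. Elementary constraints

An *elementary constraint of degree $d$* has the form
$$|a(\omega x)|\le b(\omega x)\quad\text{for all }x\in J.$$
The interval $J$ and the rate $\omega$ are fixed, with $\omega|J|<1$. The trigonometric polynomials $a,b$ have degree at most $d$ and depend affinely on the variables, and $b$ is real.

Substitute $t=\tan\pi\omega(x-x_J)$, where $x_J$ is the midpoint of $J$. The constraint says that the matrix polynomial
$$(1+t^2)^d\begin{bmatrix}b+\Re a&\Im a\\ \Im a&b-\Re a\end{bmatrix}$$
is positive semidefinite on an interval $[-t_0,t_0]$. By [16], this holds exactly when it equals $S_0+(t_0^2-t^2)S_1$, where $S_0,S_1$ are matrix sums of squares of degrees at most $2d$ and $2d-2$. An elementary constraint thus costs two LMIs of order at most $2d+2$, whatever its rate.

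### B. A lift for non-flat polynomials

Let $\Lambda\subseteq[-n,n]$ be a set of integers containing $0$. For $P=\sum_{\lambda\in\Lambda}p_\lambda e(\lambda x)$, put $A(P)=\sum_{\lambda\ne0}|p_\lambda|$. Fix a sufficiently small absolute constant $\theta_0$. Let $0<\theta\le\theta_0$, let $1\le k\le n$ be an integer, and set
$$R=k/n,\qquad h=\theta R.$$

**Definition III.1.** $P$ is *$(k,\theta)$-non-flat* if $|P|\le1$ on $\mathbb R$ and $\max_J(1-|P|^2)\ge\theta^kA(P)$ for every interval $J$ of length $h$.

**Proposition III.2.** *There is a convex set of polynomials with spectrum in $\Lambda$ and modulus at most one that contains all the $(k,\theta)$-non-flat ones. It has an explicit lift of order $O(k)$ with $O(|\Lambda|h^{-1}\log n)$ LMIs.*

The construction doubles the rate repeatedly, an idea used for regular polygons and trigonometric cyclic polytopes in [14], [15]. Here each step carries an error bound that vanishes wherever $|P|=1$ on the interval considered. This is what makes the lift exact.

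*Proof.* Cover a period by $\lceil1/h\rceil$ intervals of length $h$, and impose a separate system on each. By translation, it suffices to treat $J=[-h/2,h/2]$.

*Step 1: the system.* Let $D=10k$, and define $L\ge0$ by $2^L\le1/R<2^{L+1}$. Write $\lambda_l\in[0,2^l)$ for the residue of $\lambda$ modulo $2^l$. For $\lambda\in\Lambda\setminus\{0\}$ and $0\le l\le L$, introduce trigonometric polynomials $u_{\lambda,l}$ and $s_{\lambda,l}$ of degree at most $D$ in the variable $2^lx$, with $s_{\lambda,l}$ real. Require $u_{\lambda,0}=p_\lambda$, $s_{\lambda,0}=0$, and, on $J$,
$$\big|e((\lambda_{l+1}-\lambda_l)x)\,u_{\lambda,l}-u_{\lambda,l+1}\big|\le s_{\lambda,l+1}-s_{\lambda,l}\qquad(l<L), \tag{III.1}$$
$$\Big|p_0+\sum_{\lambda\ne0}e((\lambda-\lambda_L)x)\,u_{\lambda,L}\Big|\le1-\sum_{\lambda\ne0}s_{\lambda,L}. \tag{III.2}$$

We have $\lambda_{l+1}-\lambda_l\in\{0,2^l\}$ and $|\lambda-\lambda_L|/2^L\le2k+1$. Hence these are elementary constraints of degree $O(k)$, and there are at most $|\Lambda|L+1$ of them.

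By induction, (III.1) gives $|p_\lambda e(\lambda_lx)-u_{\lambda,l}|\le s_{\lambda,l}$. Then (III.2) gives $|P|\le1$ on $J$. It remains to solve the system when $P$ is non-flat. The case $A:=A(P)=0$ is trivial, so let $A>0$.

*Step 2: a lower bound for the slack.* Extend $F=1-|P|^2$ to an entire function, and let $x_0$ maximize it on $J$. The oscillation of $F$ on $\mathbb R$ is at most $4A$, so $\|F\|_\infty\le5\theta^{-k}F(x_0)$. Since $F$ has degree at most $2n$,
$$|F(x)|\le5\exp(4\pi k)\,\theta^{-k}F(x_0)\le T:=\theta^{-2k}F(x_0)\qquad(|x-x_0|\le R).$$

Let $a_1,\dots,a_\nu$ be the zeros of $F$ in $|x-x_0|<3h$, with multiplicity. Divide $F$ by their Blaschke factors for the disc $|x-x_0|<R$, and call the quotient $G$. Then $|G|\le T$ and $|G(x_0)|\ge(3\theta)^{-\nu}F(x_0)$. As $3\theta\le\theta^{1/2}$, this forces $\nu\le4k$.

The function $\log(T/|G|)$ is nonnegative and harmonic in $|x-x_0|<3h$, and is at most $2k\log(1/\theta)$ at $x_0$. By Harnack's inequality it is at most twice that bound on $J$. So $|G|\ge\theta^{2k}F(x_0)\ge\theta^{3k}A$ on $J$. Each Blaschke factor has modulus at least $|x-a_i|/(2R)$.

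Complete the list of zeros to $a_1,\dots,a_D$ by adding at least $6k$ copies of $0$. Each new factor $|x|/R$ is at most $\theta$ on $J$. Consequently,
$$F(x)\ge\theta^{-2k}A\,\Pi(x)\ \text{ on }J,\qquad\Pi(x)=\prod_{i=1}^D\frac{|x-a_i|}R. \tag{III.3}$$
All the nodes satisfy $|a_i|<4h$. Since $F\ge0$ on $\mathbb R$, they split into conjugate pairs, a real node being paired with a copy of itself.

*Step 3: interpolation.* For $l\le L$, put
$$\sigma_l(x)=32^D\prod_{i=1}^D\sin\big(\pi2^l(x-a_i)\big).$$
This is a nonnegative trigonometric polynomial of degree $D/2$ in $2^lx$. For small complex $w$ we have $3|w|\le|\sin\pi w|\le4|w|$. Hence, on $J$,
$$\sigma_{l+1}\ge2\sigma_l,\qquad\sigma_L\le128^D\,\Pi.$$

The points $v=e(2^lx)$, $x\in J$, and $v_i=e(2^la_i)$ lie within $1/4$ of $1$, and $|v-v_i|\le8\cdot2^l|x-a_i|$. Let $g_{\lambda,l}$ be the Hermite interpolant of degree less than $D$ to the principal branch of $v^{\lambda_l/2^l}$ at the $v_i$. Hermite's contour formula on $|v-1|=1/2$ gives
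$$|e(\lambda_lx)-g_{\lambda,l}(v)|\le3\cdot32^D\prod_i2^l|x-a_i|\le\sigma_l(x)/4.$$

For $l\ge1$, choose $u_{\lambda,l}=p_\lambda g_{\lambda,l}(v)$ and $s_{\lambda,l}=|p_\lambda|\sigma_l$. The left side of (III.1) is at most $|p_\lambda|\sigma_{l+1}/2$, and the right side is at least this quantity.

Constraint (III.2) follows from $|P|+\frac54A\sigma_L\le1$. This last inequality holds by (III.3), because $1-|P|\ge F/2$ and $\theta^{-2k}\ge\frac52\,128^{10k}$. ∎

### C. Proof of Theorem II.3, part 2

Nazarov's form of Turán's lemma [17] states that a trigonometric polynomial $F$ with at most $N$ terms satisfies
$$\sum_j|\hat F(j)|\le(14/|J|)^{N-1}\max_J|F|$$
for every arc $J$ of $\mathbb R/\mathbb Z$.

Take $\theta=\theta_0n^{-\epsilon}$ and $k=\lceil N(1+1/\epsilon)\rceil$, so that $(h/14)^N\ge\theta^k$. If $k>n$, the usual LMI of order $n+1$ suffices.

Otherwise, let $c\in\mathcal D_I$ and $P=|Q_c|^2$. We have $1-P^2\ge1-P$, and the lemma applied to $1-P$ shows that $P$ is non-flat with $\Lambda=I-I$. In (II.2), we may therefore replace $F_S\ge0$ by the requirement that $1-F_S$ belong to the set of Proposition III.2. Since $k\ge N$, this takes $O(n^{1+\epsilon}\log n)$ LMIs. ∎

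## IV. Random selection sampling: the upper bound

A polynomial that is nearly unimodular on an interval has a phase close to a polynomial of low degree. There are few such phases. For each of them, a product density on the circle will show that the modulus must be larger somewhere else.

### A. Parameters and typical patterns

Choose a small absolute constant $\beta$, then a large absolute constant $C_1\ge1/\beta$. If $m>n^{1/C_1}$, the LMI of order $n+1$ already meets the upper bound of Theorem II.2. So assume $m\le n^{1/C_1}$, with $n$ large, and put
$$B=\beta\log n,\qquad\theta=\theta_0\exp\Big(-C_1\frac{\log^2m}{\log n}\Big),\qquad k=\Big\lceil\frac m{\theta B}\Big\rceil,\qquad W=\frac1h=\frac n{\theta k}.$$
The hypothesis on $m$ gives $m/\log n\ge\frac12\log m$. It follows that
$$k\le m^2\le n,\qquad\theta^k\le m^{-20},\qquad n/m^2\le W\le Bn/m\le n.$$

Fix a prime $q\in[n/(2m^{14}),\,n/m^{14}]$, and cut $\{0,\dots,n-1\}$ into blocks of $q$ consecutive integers. The following events hold with high probability.

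- **(E1)** We have $2\le|I|\le2m$. Distinct elements of $I$ are at least $n/m^3$ apart, and none lies in the last, incomplete block.
- **(E2)** For every $\lambda_0\in I$,
$$\sum_{\lambda\in I,\ 0<|\lambda-\lambda_0|\le W}\Big(1+\log\frac W{|\lambda-\lambda_0|}\Big)\le20B.$$

Event (E1) follows from Chebyshev's inequality and union bounds. For (E2), fix $\lambda_0$ and call the sum $Z$. It is independent of the event $\lambda_0\in I$, and
$$\mathbb E\exp(Z/2)\le\exp\Big(\frac mn\sum_{0<|j|\le W}\sqrt{3W/|j|}\Big)\le\exp(7B).$$
So (E2) fails with probability at most $m\exp(-3B)\le m^{-2}$.

### B. Three lemmas

Throughout, $J=[-h/2,h/2]$.

**Lemma IV.1 (Few phases).** *There is a deterministic set $\mathcal N$ of at most $n^{1/10}$ real polynomials with the following property. Suppose that $Q$ has spectrum in $\{0,\dots,n-1\}$, that $|Q|\le1$ on $\mathbb R$, and that $1-|Q|^2\le\theta^{k/2}$ on $J$. Then a branch of $\arg Q$ is within $m^{-11}$ of an element of $\mathcal N$ on $J$.*

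*Proof.* Let $F(x)=1-Q(x)\overline{Q(\bar x)}$. Both $|F|$ and $|Q|$ are at most $\exp(2\pi k)$ for $|x|\le R$.

Substitute $x=\frac h4(\zeta+1/\zeta)$, and apply the three circles theorem with radii $1$, $\theta^{-1/2}$, $\theta^{-1}$. On the middle circle it gives $|F|\le\theta^{k/4}\exp(\pi k)\le1/2$. The corresponding ellipse encloses the disc $|x|\le h\theta^{-1/3}$, so $Q$ has no zero in that disc.

The Borel–Carathéodory coefficient bound for $\log Q$ now gives, on $J$,
$$\arg Q(x)=\sum_{j\ge0}b_j(x/h)^j,\qquad|b_j|\le15k\,\theta^{j/3}.$$
Truncate at degree $d=\lceil45\log m/\log(1/\theta)\rceil$, and round the coefficients to multiples of $m^{-13}$. The error is at most $m^{-11}$. The number of possible outcomes is at most $m^{16(d+1)}\le n^{752/C_1}\le n^{1/10}$. ∎

Call a vector $v$ with at most $2m$ complex entries *cheap* if
$$\|v\|_\infty\le1-m^{-7},\qquad\prod_i\Big(1+\frac{8|v_i|^2}{1-|v_i|}\Big)\le n^{1/10}.$$
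For a continuous real function $\vartheta$ on $J$, define
$$y^\vartheta(\lambda)=W\int_J\exp(-i\vartheta(x))\,e(\lambda x)\,dx.$$

**Lemma IV.2 (Local averages are cheap).** *Assume (E1) and (E2), and let $\lambda_0$ maximize $|y^\vartheta|$ on $I$. Every vector within $m^{-7}$ of $(y^\vartheta(\lambda))_{\lambda\in I\setminus\{\lambda_0\}}$ in the sup norm is cheap.*

*Proof.* Write $y=y^\vartheta$. By (E2), $I$ splits into at most $20B+1$ classes, each with gaps larger than $W$. On each class, the Montgomery–Vaughan inequality [18] gives
$$\int_J\Big|\sum b_\lambda e(\lambda x)\Big|^2dx\le(|J|+1/W)\sum|b_\lambda|^2.$$
By duality, $\sum_{\lambda\in I}|y(\lambda)|^2\le40B+2$.

Put $t=(\lambda-\lambda_0)/W$. For a suitable unimodular $\omega$,
$$2|y(\lambda)|\le|y(\lambda)|+|y(\lambda_0)|\le W\int_J|e(\lambda x)+\omega e(\lambda_0x)|\,dx\le\Big(2+2\Big|\frac{\sin\pi t}{\pi t}\Big|\Big)^{1/2}.$$
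Hence $1-|y(\lambda)|\ge c\min(1,t^2)\ge cm^{-6}$ for $\lambda\ne\lambda_0$.

A vector $v$ as in the statement therefore has $1-|v_\lambda|\ge\frac12(1-|y(\lambda)|)\ge m^{-7}$ and $\|v\|_2^2\le CB$. Treat separately the entries larger than $1/2$ in modulus, of which there are at most $4\|v\|_2^2$. The logarithm of the product in the definition of cheapness is then at most
$$C\|v\|_2^2+2\sum_{\lambda\in I,\ 0<|\lambda-\lambda_0|\le W}\log\frac W{|\lambda-\lambda_0|}\le CB.$$
This is at most $\frac1{10}\log n$ when $\beta$ is small. ∎

The next proof combines a Riesz-type product with the second moment argument familiar from random linear codes.

**Lemma IV.3 (Cheap vectors are nearly moment vectors).** *Fix a cheap $v\in\mathbb C^\ell$, and let $\omega$ be uniform in $(\mathbb Z/q)^\ell$. With probability at least $1-n^{-1/2}$, the convex hull of the points $(e(j\omega_i/q))_{i\le\ell}$, $j\in\mathbb Z/q$, comes within $m^{-10}$ of $v$ in the sup norm.*

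*Proof.* If $v_i=0$, let $\rho_i=1$. Otherwise put
$$H=\Big\lceil\frac1{1-|v_i|}\Big\rceil,\qquad\tau=\frac{|v_i|}{1-1/H}\le\min(1,2|v_i|).$$
Let $\rho_i$ be $1-\tau$ plus $\tau$ times the Fejér kernel $\sum_{|j|<H}(1-|j|/H)e(jx)$, translated to the phase of $v_i$. It is a probability density with
$$\int\rho_i(x)e(x)\,dx=v_i,\qquad\|\rho_i\|_2^2\le1+\tau^2H\le1+\frac{8|v_i|^2}{1-|v_i|}.$$

Let $\rho=\prod_i\rho_i(x_i)$, and let $f$ be either $\rho$ or some $e(x_i)\rho$. Then $\|f\|_2^2\le n^{1/10}$, and $f$ has degree at most $2m^7<q/2$ in each variable. The average
$$Z_f=\frac1{q-1}\sum_{j\ne0}f(j\omega/q)$$
has mean $\int f$.

By Fourier expansion, the terms indexed by $j$ and $j'$ are uncorrelated unless $j/j'$ is congruent modulo $q$ to a ratio of two nonzero integers of modulus at most $2m^7$. Every covariance is at most $\|f\|_2^2$ in modulus. Thus
$$\operatorname{Var}Z_f\le\frac{16m^{14}n^{1/10}}{q-1}.$$
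By Chebyshev's inequality, all the $Z_f$ are within $m^{-11}$ of their means, except with probability $Cm^{51}n^{-9/10}\le n^{-1/2}$. The normalized weights $\rho(j\omega/q)$, $j\ne0$, then give the required convex combination. ∎

### C. Proof of the upper bound in Theorem II.2

Condition on the number of elements of $I$ in each block. By (E1), we may suppose that these numbers are $0$ or $1$, that their sum is at most $2m$, and that the incomplete block is empty. The residues modulo $q$ of the elements of $I$ are then independent and uniform. So are their differences from any one of them.

Let $\lambda^-$ be the left end of the block containing $\lambda$. A *test vector* is a vector
$$\big(y^{\vartheta}(\lambda^-)\big)_{\lambda\in I\setminus\{\lambda_0\}}+u,$$
where $\vartheta\in\mathcal N$, $\lambda_0\in I$, and $u$ has a single nonzero entry, which lies in $\{\pm1,\pm i\}m^{-8}$. There are at most $16m^2n^{1/10}$ test vectors, and they depend only on the occupied blocks. By Lemma IV.3 and a union bound, the following also holds with high probability.

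- **(E3)** Every cheap test vector is within $m^{-10}$ of the corresponding set
$$\mathcal K_{\lambda_0}=\operatorname{conv}\big\{(e((\lambda-\lambda_0)x))_{\lambda\in I\setminus\{\lambda_0\}}:x\in\mathbb R\big\}.$$

Assume (E1)–(E3). Let $c\in\mathcal D_I$, $Q=Q_c$ and $A=\|c\|_1-\|c\|_\infty$. We claim that every interval of length $h$ contains a point where
$$1-|Q|^2\ge\theta^kA. \tag{IV.1}$$

Suppose not. After a translation the interval is $J$. Since $A\le\sqrt{2m}$, Lemma IV.1 applies. Put $y=y^{\arg Q}$, and let $\lambda_0$ maximize $|y|$ on $I$. Multiplying $Q$ by a unimodular constant leaves $|y|$ unchanged, so we may take $c_{\lambda_0}\ge0$. Then
$$\min_J|Q|\le W\int_J|Q|=\sum_\lambda c_\lambda y(\lambda)\le c_{\lambda_0}+\Re\sum_{\lambda\ne\lambda_0}c_\lambda y(\lambda).$$

Let $\mu=\max_{\lambda\ne\lambda_0}|c_\lambda|\ge A/(2m)$. Choose $u$ as above with $\Re\sum c_\lambda u_\lambda\ge\mu m^{-8}/\sqrt2$, and choose $\vartheta\in\mathcal N$ by Lemma IV.1. We have
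$$|y^\vartheta(\lambda^-)-y(\lambda)|\le m^{-11}+\pi q/W\le m^{-10}.$$
The associated test vector is therefore cheap, by Lemma IV.2. By (E3), some $v\in\mathcal K_{\lambda_0}$ is within $2m^{-10}$ of $y+u$. Since $|Q|\le1$ everywhere,
$$1\ge c_{\lambda_0}+\Re\sum_{\lambda\ne\lambda_0}c_\lambda v_\lambda\ge\min_J|Q|+\mu\Big(\frac{m^{-8}}{\sqrt2}-4m^{-9}\Big)\ge\min_J|Q|+\frac A{4m^9}.$$
As $\theta^k\le m^{-20}$, this contradicts our supposition and proves (IV.1).

For each $\lambda\in I$, apply Proposition III.2 with $\Lambda=I-\lambda$, and multiply the resulting set by $e(\lambda x)$. This gives a convex set $\mathcal C_\lambda\subseteq\mathcal D_I$. By (IV.1), it contains every $c\in\mathcal D_I$ whose largest entry is at $\lambda$. Hence
$$\mathcal D_I=\operatorname{conv}\bigcup_{\lambda\in I}\mathcal C_\lambda.$$

To lift this convex hull, homogenize the system for each $\mathcal C_\lambda$ with a weight $t_\lambda\ge0$, require $\sum t_\lambda=1$, and add the resulting vectors. A zero weight contributes only the zero vector, since $\mathcal C_\lambda$ is nonempty and bounded. The order is $O(k)$, and the number of LMIs is $O(m^2W\log n)=O(mn\log^2n)$. ∎

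## V. Random selection sampling: the lower bound

### A. Reduction to a zero of high order

We use two published facts about lifts by real symmetric LMIs. A Hermitian LMI is equivalent to a real one of twice its order.

- For $d\ge2$, the existence of a lift of order $d$ is preserved by affine images, affine sections and passage to the dual cone [12, Section 1]. It is therefore preserved by taking closed conic hulls.
- Let $\mathcal P$ be a closed convex cone of polynomials of bounded degree that are nonnegative on $\mathbb R$. Suppose there are arbitrarily large finite sets $Z\subset\mathbb R$ such that each $d$-element subset of $Z$ is the zero set in $Z$ of an element of $\mathcal P$. Then $\mathcal P$ has no real lift of order $d$ [9].

For $\lambda_0\in I$, let $E$ be the space of real trigonometric polynomials with spectrum in $\pm(I-\lambda_0)$.

**Lemma V.1.** *Let $r\ge1$. If some $g\in E$ vanishes to order exactly $2r+2$ at $0$ and is positive elsewhere on $\mathbb R/\mathbb Z$, then $r(I)>(r+1)/2$.*

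*Proof.* Let $\mathcal P$ be the cone of nonnegative elements of $E$. If $f$ has spectrum in $I-\lambda_0$ and $\Re f>0$, then $|1-tf|\le1$ for small $t>0$. So $\mathcal P$ is the closed conic hull of
$$\{1-\Re(e(-\lambda_0x)Q_c):c\in\mathcal D_I\},$$
and it has a real lift of order $2r(I)$.

By the Vandermonde determinant, the existence of $g$ forces $\dim E>2r+2$, and the first $2r+2$ Taylor coefficients at $0$ are independent functionals on $E$. The divided differences at the nodes $x_1,x_1,\dots,x_{r+1},x_{r+1}$ converge to these functionals as the nodes tend to $0$.

Hence, for any distinct $x_i$ close enough to $0$, a small perturbation of $g$ in $E$ has double zeros at all the $x_i$. By Rouché's theorem it has no other zero near $0$, and it remains positive away from $0$. The criterion of [9] applies with $d=r+1$, after substituting $t=\tan\pi x$ and clearing denominators. ∎

### B. Proof of the lower bound in Theorem II.2

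Choose a large absolute integer $C_2$, then a small absolute constant $\gamma$. Put
$$r=\Big\lfloor\frac{\gamma m}{\log n}\Big\rfloor,\qquad D=C_2r,\qquad a=\lfloor n/8\rfloor,\qquad b=\Big\lfloor\frac a{3r}\Big\rfloor.$$

Write $I=I_0\cup I_1$, where $I_0,I_1$ are independent random selections of equal rate $p\ge m/(2n)$. Then $b\ge pb\ge\log n/(50\gamma)$. With high probability, $I_0$ contains some $\lambda_0\in[n/3,2n/3]$. Condition on $I_0$, and let $X=(I_1-\lambda_0)\cap[-2a,2a]$. We construct the function $g$ of Lemma V.1.

*Step 1: a model with full spectrum.* Let $\phi(x)=\big(\frac{\sin\pi bx}{b\sin\pi x}\big)^2$, and define
$$\psi=\sum_{j=0}^{3r}\min\Big(1,\frac j{2r}\Big)\binom{3r}j\phi^j(1-\phi)^{3r-j}=\sum_{|j|\le a}\eta_je(jx).$$
The $\eta_j$ are real. The function $1-\psi$ vanishes at $0$ to order exactly $2r+2$, and $1-\psi\ge(1-\phi)^{3r}$.

As a Bernstein polynomial in $\phi$, the function $\psi$ has derivative in $[0,3/2]$. Thus $0\le\psi\le\frac32\phi$ and $|\psi'|\le\frac32|\phi'|$. Using $\int\phi=1/b$ and $\|\phi'\|_2\le2\pi b\|\phi\|_2$, we get
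$$\|\eta\|_\infty\le\frac3{2b},\qquad\sum_j\Big(1+\frac{j^2}{b^2}\Big)\eta_j^2\le\frac9{2b},\qquad\|\eta\|_1\le5. \tag{V.1}$$
The third bound follows from the second by Cauchy–Schwarz.

*Step 2: sampling the model.* For $|j|\le a$, let $\varepsilon_j=\eta_j(1-\mathbf 1_X(j)/p)$. These variables are independent and centered. Their moduli and the sum of their variances are $O(1/(pb))$. Group the indices into consecutive bins of length $w=\lfloor b/\sqrt{\log n}\rfloor$, and put $Y=\sum_{\text{bins}}|\sum_{j\in\text{bin}}\varepsilon_j|$. With high probability:

1. $\sup_x|\sum_j\varepsilon_je(jx)|\le1/8$;
2. $\|\varepsilon\|_1\le11$;
3. $Y\le1/32$;
4. $X$ meets every subinterval of $[-2a,2a]$ of length $a/(60D)$.

For item 1, use Bernstein's concentration inequality on a grid of $8n$ points, which controls the supremum within a factor of two. The failure probability is at most $Cn\exp(-c\,pb)$. Item 2 follows from Chebyshev's inequality, since $\mathbb E\|\varepsilon\|_1\le10$. For item 3, Cauchy–Schwarz and (V.1) give
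$$\mathbb EY\le p^{-1/2}\sum_{\text{bins}}\|\eta|_{\text{bin}}\|_2\le C(pw)^{-1/2}\to0.$$
Item 4 fails with probability at most $CD\exp(-c\,pb/C_2)$. All these probabilities tend to zero when $\gamma$ is small.

*Step 3: an exact correction.* Let $f$ be a real polynomial of degree less than $D$, and put $\|f\|_X=\max_X|f|$. We claim that
$$|f(u)|\le2\|f\|_X\qquad(|u|\le3a/2). \tag{V.2}$$

Consider $G(t)=f(u+at/2)(1-t^2)^{3D}$ on $[-1,1]$. By Chebyshev's growth bound, the maximum of a polynomial of degree at most $D$ increases by a factor of at most $4^D$ from $[-\frac12,\frac12]$ to $[-1,1]$. Since $4(7/12)^3<1$, the maximum of $|G|$ is attained in $[-\frac34,\frac34]$.

Bernstein's derivative inequality gives $|G'|\le15D\max|G|$ on $[-\frac78,\frac78]$. By item 4, some $t$ within $1/(30D)$ of the maximizer corresponds to a point of $X$. Hence $\|f\|_X\ge\frac12\max|G|\ge\frac12|f(u)|$, which is (V.2).

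A second use of Bernstein's inequality gives $|f'|\le2D\|f\|_X/a$ on $[-a,a]$. Comparing $f$ on each bin with its value at one point of the bin, we obtain for large $n$
$$\Big|\sum_j\varepsilon_jf(j)\Big|\le\Big(2Y+\frac{22wD}a\Big)\|f\|_X\le\frac18\|f\|_X.$$
By the Hahn–Banach theorem, there are real weights $\kappa$ supported on $X$, with $\|\kappa\|_1\le1/8$, such that $\delta=\varepsilon-\kappa$ annihilates every polynomial of degree less than $D$.

*Step 4: positivity.* The sequence $\eta-\delta=\eta\mathbf 1_X/p+\kappa$ is supported on $X$. Therefore
$$g=1-\psi+\Re\sum_j\delta_je(jx)$$
belongs to $E$.

For $2/b\le|x|\le1/2$, we have $\psi\le3/32$ and $|\sum\delta_je(jx)|\le1/4$, so $g>0$. For $|x|\le2/b$, we have $1-\phi\ge(cb|x|)^2$, and so $1-\psi\ge(cb|x|)^{6r}$. In that range, Taylor's formula gives
$$\Big|\sum_j\delta_je(jx)\Big|\le12\,\frac{(4\pi a|x|)^D}{D!}\le12\Big(\frac{Cb|x|}{C_2}\Big)^{C_2r}\le\frac{1-\psi}2,$$
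provided $C_2$ is large. Thus $g$ satisfies the hypothesis of Lemma V.1, and $r(I)\ge\gamma m/(2\log n)$. ∎

## VI. Proof of Theorem II.3 for general matrices

### A. Certificates on an arc

Real trigonometric polynomials of degree less than $n$ are the real binary forms of degree $d=2n-2$ in $\cos\pi x$ and $\sin\pi x$. For an arc $J=[x_-,x_+]$ of length less than one, put
$$u=\sin\pi(x-x_-),\qquad v=\sin\pi(x_+-x),\qquad t=u/v.$$
Then $J$ corresponds to $t\in[0,\infty]$. Let $\mathcal P_J(\ell)$ be the closed cone of sums
$$\sum_{j=0}^{d-\ell}u^jv^{d-\ell-j}\sigma_j,$$
where each $\sigma_j$ is a form of degree $\ell$ that is nonnegative on $J$. In the variable $t$, each $\sigma_j$ equals $s_0+ts_1$ with $s_0,s_1$ sums of squares. So $\mathcal P_J(\ell)$ has a lift with $O(n)$ LMIs of order at most $\lfloor\ell/2\rfloor+1$.

In both remaining parts, we replace $F_S\ge0$ in (II.2) by $F_S\in\mathcal P_J(\ell)$ for all arcs $J$ of a partition. This is exact as soon as these cones contain $1-|Q_c|^2$ for every $c\in\mathcal D_M$.

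### B. Arbitrary matrices

The next lemma adapts the Schur polynomial argument of [10].

**Lemma VI.1.** *If the Plücker coordinates of $U$ in the basis $1,t,\dots,t^d$ are nonnegative, then every $f\in U$ that is nonnegative on $J$ belongs to $\mathcal P_J(N-1)$.*

*Proof.* First consider a space whose Plücker coordinates $\Delta_\lambda$ are all positive. For a basis $f_1,\dots,f_N$, the Cauchy–Binet and bialternant formulas give
$$\det(f_i(t_j))=\pm\,G(t_1,\dots,t_N)\prod_{i<j}(t_i-t_j),\qquad G=\sum_\lambda\Delta_\lambda s_\lambda,$$
where the $s_\lambda$ are Schur polynomials. Every monomial of degree at most $d-N+1$ in each variable has a positive coefficient in $G$. So the homogenization of $G$ is positive on $[0,\infty]^N$.

It follows that no nonzero element of the space has $N$ zeros in $J$, counted with multiplicity. An element with zeros $t_2,\dots,t_N$ is then a multiple of
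$$G(t,t_2,\dots,t_N)\prod_{i\ge2}(t-t_i),$$
read homogeneously if some $t_i=\infty$. The first factor has nonnegative coefficients. An extreme ray of the cone of nonnegative elements has at least $N-1$ zeros in $J$ [11, Corollary 4.4], so it lies in $\mathcal P_J(N-1)$. Hence the whole cone does.

In general, $U$ is a limit of spaces with positive Plücker coordinates [19]. For $\epsilon>0$, the function $f+\epsilon\in U$ is thus a limit of elements of those spaces that are positive on $J$. The conclusion follows because $\mathcal P_J(N-1)$ is closed. ∎

We use the following consequence of the formula of Karp and Purbhoo [13, Theorem 1.3(v)]. If a space of polynomials has Wronskian $\prod_{i=1}^K(t+z_i)$, then its Plücker coordinates, up to a common factor, are
$$\Delta_\lambda=\sum_{X\subseteq\{1,\dots,K\},\ |X|=|\lambda|}a_{\lambda,X}\prod_{i\notin X}z_i,\qquad a_{\lambda,X}\ge0. \tag{VI.1}$$

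Indeed, up to positive factorials, they identify $\Delta_\lambda$ with the eigenvalue of
$$\sum_{|X|=|\lambda|}\ \sum_{\sigma\in\mathfrak S_X}\chi^\lambda(\sigma)\,\sigma\prod_{i\notin X}z_i$$
on a common eigenvector in a unitary representation of $\mathfrak S_K$. Each operator $\sum_{\sigma\in\mathfrak S_X}\chi^\lambda(\sigma)\sigma$ is a positive multiple of an orthogonal projection. Taking the inner product with the eigenvector gives (VI.1).

The nonzero coordinate with $|\lambda|=K$ is real in this normalization. So all the $\Delta_\lambda$ are real when the space is real.

*Proof of part 1.* The Wronskian of $U$ is a real binary form of degree $N(d+1-N)\le2Nn$. In the variable $e(x)$, its zeros off the unit circle come in reflected pairs. Let $\mu$ be the sum of the harmonic measures on the circle seen from the zeros inside it, counted with multiplicity. This measure has no atoms and has mass at most $Nn$.

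Partition the circle into $O(Nn)$ proper arcs, each with $\mu(J)\le1/2$ and with no zero of the Wronskian in its interior. In the coordinate $t$ of such an arc, the real $z_i$ are nonnegative. For each conjugate pair, $|\arg z_i|/\pi$ is the harmonic measure of $J$ seen from the corresponding zero.

Every product in (VI.1) therefore vanishes or has argument in $[-\pi/2,\pi/2]$. Hence $\Delta_\lambda=\Re\Delta_\lambda\ge0$, and Lemma VI.1 applies on every arc. This gives $O(Nn^2)$ LMIs of order at most $\lceil N/2\rceil$. ∎

### C. Almost every admissible matrix

*Proof of part 3.* Let $V=\operatorname{span}(1,f_1,\dots,f_{m-1})$, where the $f_i$ have no constant term. For almost every choice of the $f_i$, every nonconstant $Q\in V$ and every real $x$ satisfy:

- (i) if $Q(x)\ne0$, the derivatives of $|Q|^2$ of orders $1,\dots,2m$ do not all vanish at $x$;
- (ii) the derivatives of $\Re Q$ of orders $1,\dots,2m$ do not all vanish at $x$.

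To see this, fix $x$ and the coordinates of $Q$ in the given basis. The jet of order $2m$ of $Q$ at $x$ is a surjective affine function of the $f_i$, because $n-1\ge2m+1$. A violation of either statement thus imposes $2m$ independent real conditions on the $f_i$.

In (i), $Q$ matters only up to complex scalars, so $(Q,x)$ has $2m-1$ real parameters. In (ii), $Q$ matters only up to real scalars and additive constants, which leaves $2m-2$. The exceptional choices therefore form a null set.

Consider the nonzero functions $1-|Q_c|^2$, $c\in\mathcal D_M$, normalized in $L^2$, and let $\mathcal F$ be their closure. We claim that every real zero of an element of $\mathcal F$ has multiplicity at most $2m$.

By (i), only limits along sequences $Q_j$ tending to a unimodular constant need attention. Write $Q_j=\alpha_j+g_j$, where $g_j$ has no constant term. Then
$$1-|Q_j|^2=\big(1-|\alpha_j|^2-2\Re(\bar\alpha_jg_j)\big)-|g_j|^2.$$
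The bracket has norm at least $\sqrt2\,|\alpha_j|\,\|g_j\|_2$, so the last term is negligible. The normalized limit is the nonzero real part of an element of $V$, and (ii) proves the claim.

By compactness and Hurwitz's theorem, there is $\rho>0$ such that every $F\in\mathcal F$ has at most $2m$ zeros in any disc of radius $\rho$ with real center. Factor the binary form $F$ into real linear and irreducible quadratic factors.

As an arc $J$ shrinks, the coordinate $t$ tends to $-1$ uniformly at distance at least $\rho$ from its midpoint, modulo the period. For all short enough arcs, the factors with such distant zeros therefore have coefficients of one sign in $u,v$. The other factors have total degree at most $2m$. Hence $F\in\mathcal P_J(2m)$, and a partition into such arcs gives a lift of order $m+1$. ∎

## VII. Discussion and future work

The reduction obtained here concerns the order of the matrix inequalities. Their number still grows with $n$, so these results do not establish the poly-logarithmic running time announced in [1].

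Three questions remain. We do not know whether the exponential factor in Theorem II.2 can be removed when $m$ exceeds $\exp\sqrt{\log n}$. The proof for almost every admissible matrix gives no bound on the number of arcs. Finally, we do not know whether order $O(m)$ suffices for every sub-sampling matrix.
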